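# The exact range of convergence of a conjugate gradient like method for p-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the conjugate gradient like iteration of Estatico, Gratton, Lenti and Titley-Peloquin for a solvable linear equation $Ax=b$, with $A:L^p\to L^r$ bounded and $1<p,r<\infty$. Their convergence theorem requires $p<2$ and a relaxation parameter $\gamma<r/(2^r-1+r)<1/2$. We keep their recurrence and their residual-minimizing line search, which we carry out on a computable interval where the Bregman distance to the solution decreases. For infinite-dimensional spaces, we prove that the iterates converge strongly to the minimum norm solution of every such equation if and only if
$$\gamma\le1\quad\text{and}\quad p\le\min\{4,2r\}.$$
The same condition characterizes the regularization property under the discrepancy principle, with any factor $\tau>1$. When both inequalities are strict, the number of iterations is polynomial in the inverse noise level. A variant with a lower bound on the step converges and regularizes for all $\gamma\le1$, in every reflexive, locally uniformly convex solution space and every Banach data space.

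**Keywords** Iterative regularization · Banach spaces · Conjugate gradient method · Line search

**Mathematics Subject Classification** 65J20 · 47A52 · 65F10

## 1 Introduction

We consider the iterative computation of the minimum norm solution $\bar x$ of
$$Ax=b,\tag{1}$$
where $A:\mathcal X\to\mathcal Y$ is a bounded linear operator between real Banach spaces and $b\in\mathcal R(A)$. The equation may be ill-posed, and the available data $b_\delta$ satisfy $\|b-b_\delta\|\le\delta$.

Schöpfer, Louis and Schuster [8] extended the Landweber method to smooth, uniformly convex spaces $\mathcal X$. To speed it up, Estatico, Gratton, Lenti and Titley-Peloquin [2] proposed, for $\mathcal X=L^p$ and $\mathcal Y=L^r$, the recurrence
$$x_{n+1}^*=x_n^*+\alpha_np_n^*,\qquad x_n=j_q(x_n^*),\qquad p_n^*=A^*j_r(b_\delta-Ax_n)+\gamma\frac{R_n^r}{R_{n-1}^r}\,p_{n-1}^*.\tag{2}$$
Here $j_q$ and $j_r$ are duality maps, $R_n=\|Ax_n-b_\delta\|$, and $\alpha_n$ minimizes the next residual over a prescribed interval. Their Theorem 3 asserts strong convergence for $1<p<2$ and $\gamma<r/(2^r-1+r)$. Their regularization theorem restricts $\gamma$ further, and forces it to zero as the discrepancy factor $\tau$ tends to $1$. They suggest that other spaces can be treated similarly, and that the restriction on $\gamma$ is needed only for the proof.

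Other Banach space methods choose the step by an explicit formula or through the Bregman distance. These include sequential subspace optimization [9, 10], its conjugate gradient type version [3], and the two-point gradient method [11]. The adaptive heavy ball method [5] uses a related idea with a strongly convex penalty. Real and Jin [7] analyse the Landweber method without reflexivity of the data space. None of these analyses covers the minimization of the residual along the curved path in (2), and we know of no later extension of the range in [2].

We determine this range exactly. The step bound of [2] becomes negative for large $\gamma$, so we use a class of admissible bounds defined for all parameters. Apart from one endpoint value of an auxiliary constant, the class includes the exact-data bounds of [2] (Remark 2). For $\gamma\le1$ and $p\le\min\{4,2r\}$, we prove convergence and regularization for all admissible bounds. Outside this region both properties fail for the largest admissible bound, provided the spaces are infinite-dimensional. For $r=2$, the condition $p<2$, $\gamma<2/5$ thus becomes $p\le4$, $\gamma\le1$. The value $\gamma=1$ then gives the undamped coefficient of Craig's conjugate gradient method [1].

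The threshold in $p$ has a simple origin. The proof in [2] infers a decrease of the residual from the sign of $\langle p_n^*,x_n-\bar x\rangle$. That quantity is the slope of the Bregman distance, not of the residual. We show that the residual does decrease along the steepest descent path when $p\le\min\{4,2r\}$. For larger $p$ it can increase along the whole path.

Section 2 contains the tools. Sections 3 and 4 treat exact and noisy data, and Section 5 proves sharpness. Section 6 discusses the step size and the variant for general spaces. Section 7 concludes.

## 2 Preliminaries

Throughout, $1<p,r<\infty$ and
$$q=\frac p{p-1},\qquad m=\min\{2,r\},\qquad\sigma=\min\{1,q-1\}.$$
Thus $\min\{4,2r\}=2m$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Duality mappings

The space $\mathcal X$ is always reflexive and locally uniformly convex. The latter means that $\|x_k\|\to\|x\|$ and $\|x_k+x\|\to2\|x\|$ imply $x_k\to x$. Every $L^p$ qualifies. The norm of $\mathcal X^*$ is then Fréchet differentiable away from zero [6], so $\frac1q\|\cdot\|^q$ has a norm-continuous derivative $j_q:\mathcal X^*\to\mathcal X$. It satisfies $\langle\xi,j_q\xi\rangle=\|\xi\|^q=\|j_q\xi\|^p$.

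For $0\ne z\in\mathcal Y$, let $y(z)$ be a unit functional with $\langle y(z),z\rangle=\|z\|$. In $L^r$ it is unique and equals $j_r(z/\|z\|)$.

In $L^q$ the map $j_q$ acts pointwise as $\psi(a)=|a|^{q-1}\operatorname{sign}a$. We use the elementary estimate
$$\frac{\psi(a+v)-\psi(a)}{v}\asymp(|a|+|v|)^{q-2}\qquad(a,v\in\mathbb R,\ v\ne0).\tag{3}$$
It implies that $j_q$ is $\sigma$-Hölder continuous on bounded sets. The same fact for $j_r$ on the unit sphere gives, in $L^r$,
$$\|y(z)-y(z')\|\le C\big(\|z-z'\|/\|z\|\big)^{m-1}.\tag{4}$$
Since $\|z-v\|\le\|z\|-\langle y(z-v),v\rangle$ for $v\ne z$, it follows that
$$\|z-v\|\le\|z\|-\langle y(z),v\rangle+C\|z\|^{1-m}\|v\|^m.\tag{5}$$

### 2.2 The Bregman distance

For $\xi\in\mathcal X^*$, the Bregman distance between $\bar x$ and $j_q\xi$ is
$$\Delta(\xi)=\tfrac1p\|\bar x\|^p+\tfrac1q\|\xi\|^q-\langle\xi,\bar x\rangle\ge0 .$$
This function is convex, has bounded sublevel sets, and has derivative $j_q\xi-\bar x$. The following facts are standard (compare [8]).

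**Lemma 1** *We have $\inf_{\mu\in\mathcal Y^*}\Delta(A^*\mu)=0$. If $\Delta(\xi_k)\to0$, then $j_q\xi_k\to\bar x$.*

*Proof* Since $\|\bar x\|=\operatorname{dist}(\bar x,\mathcal N(A))$, the Hahn–Banach theorem gives $\xi\in\mathcal N(A)^\perp$ with $\Delta(\xi)=0$. By reflexivity, $\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}$, which proves the first claim.

If $\Delta(\xi_k)\to0$, the equality case of Young's inequality gives $\|j_q\xi_k\|\to\|\bar x\|$, and then $\langle\xi_k,\bar x\rangle\to\|\bar x\|^p$. Testing $j_q\xi_k+\bar x$ with $\xi_k$ shows that its norm tends to $2\|\bar x\|$. Local uniform convexity concludes the proof. ∎

### 2.3 Descent along a dual line

For $\xi,g\in L^q$ with $g\ne0$, put
$$h(t)=j_q(\xi+tg)-j_q\xi,\qquad E(t)=\langle g,h(t)\rangle .$$
If $g=A^*y(z)$, then (5) with $v=Ah(t)$ shows that the residual $z$ gains $E(t)$ and loses at most a multiple of $\|h(t)\|^m$. The next lemma compares these two quantities.

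**Lemma 2** *For $t>0$ we have $E(t)>0$. If $p\le2m$, then $\|h(t)\|^m=o(E(t))$ as $t\downarrow0$.*

*Proof* By (3),
$$E(t)\asymp tW(t),\qquad W(t)=\int_{g\ne0}g^2(|\xi|+t|g|)^{q-2}>0 .\tag{6}$$

Let first $p\le2$, and put $w=\int g^2|\xi|^{q-2}$. Then (3) and Hölder's inequality give
$$E(t)\ge c\big(tw+t^{q-1}\|g\|^q\big),\qquad\|h(t)\|\le C\big(t\sqrt w\,\|\xi\|^{(q-2)/2}+t^{q-1}\|g\|^{q-1}\big).\tag{7}$$
Whether $w>0$ or $w=0$, we get $\|h(t)\|=O(E(t))$. Since $m>1$, the claim follows.

Now let $p>2$. Because $(q-2)p=q-p$, estimate (3) gives
$$\|h(t)\|^p\le Ct^2\int_{g\ne0}g^2(|\xi|+t|g|)^{q-2}\Big(\frac{t|g|}{|\xi|+t|g|}\Big)^{p-2}\le Ct^2W(t).\tag{8}$$
As $t\downarrow0$, $W(t)$ increases to $W(0)\in(0,\infty]$. If $W(0)=\infty$, then $\|h\|^p/E^2\le C/W(t)\to0$. If $W(0)<\infty$, then $\xi\ne0$ almost everywhere on $\{g\ne0\}$. Dominated convergence in (8) then gives $\|h\|^p=o(t^2)$, while $E\asymp t$.

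In both cases $\|h\|^{p/2}=o(E)$. Since $m\ge p/2$ and $h(t)\to0$, the claim follows. ∎

## 3 The method and its convergence for exact data

We state the algorithm for all $\delta\ge0$, with the direction of (2) rescaled.

**Algorithm 1** Choose $\gamma\ge0$, $\theta\in(0,1)$ and $\tau>1$. Set $n=0$, $x_0^*=0$, $u_{-1}=0$ and $S_{-1}=0$. Write $x_n=j_q(x_n^*)$, $z_n=b_\delta-Ax_n$ and $R_n=\|z_n\|$.

**While** $R_n>\tau\delta$ **do**:

1. Compute $y_n=y(z_n)$ and
$$S_n=\frac1{R_n}+\gamma S_{n-1},\qquad u_n=\frac1{S_n}\Big(\frac{y_n}{R_n}+\gamma S_{n-1}u_{n-1}\Big),\qquad d_n=A^*u_n .$$
2. Choose an admissible bound $T_n$, as defined in (11) below.
3. With $z_n(t)=b_\delta-Aj_q(x_n^*+td_n)$, choose $t_n\in\arg\min_{0\le t\le T_n}\|z_n(t)\|$.
4. Set $x_{n+1}^*=x_n^*+t_nd_n$ and increase $n$ by one.

**End while**

For $\mathcal Y=L^r$, induction gives $p_n^*=R_n^rS_nd_n$, so this is the recurrence (2). The functional
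$$u_n=\sum_{k=0}^n\frac{\gamma^{n-k}}{R_kS_n}\,y_k\tag{9}$$
is a convex combination of $y_0,\dots,y_n$. In particular $\|u_n\|\le1$.

To define the bounds, we use the line search functional of sequential subspace optimization [10],
$$G_n(t)=t\langle u_n,b_\delta\rangle+\tfrac1q\|x_n^*\|^q-\tfrac1q\|x_n^*+td_n\|^q .$$
Controlling a momentum term through a computable bound on the Bregman distance is also the idea behind [5, 11]. The function $G_n$ is concave, with $G_n(0)=0$ and $G_n'(t)=\langle u_n,z_n(t)\rangle$. Writing $\Delta_n=\Delta(x_n^*)$, we have
$$\Delta_n-\Delta(x_n^*+td_n)=G_n(t)-t\langle u_n,b_\delta-b\rangle\ge G_n(t)-t\delta\qquad(t\ge0).\tag{10}$$
Put
$$\ell_n=\delta+\theta(R_n-\delta),\qquad s_n=\max\{0,\langle u_n,z_n\rangle-\ell_n\}.$$
By concavity and (10), the set $\{t\ge0:G_n(t)\ge\ell_nt\}$ is a compact interval $[0,\hat T_n]$. The bounds are *admissible* if
$$\min\{\hat T_n,\varphi(s_n)\}\le T_n\le\hat T_n\quad\text{for all }n,\tag{11}$$
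where $\varphi:[0,\infty)\to[0,\infty]$ is nondecreasing and positive on $(0,\infty)$.

The function $\varphi$ serves only the analysis. The basic choice is $T_n=\hat T_n$, which corresponds to $\varphi\equiv\infty$ and needs neither $\|A\|$ nor any geometric constant. Null steps are allowed.

**Theorem 1** *Let $\mathcal X=L^p$, $\mathcal Y=L^r$, $0\le\gamma\le1$ and $1<p\le\min\{4,2r\}$. For $\delta=0$ and any admissible bounds, the iterates of Algorithm 1 reach $\bar x$ in finitely many steps or converge to it in norm.*

*Proof* We argue in four steps, all for general $\delta\ge0$. The first three use only the assumptions of Section 2.1 on the spaces, and only $0\le t_n\le T_n$ on the steps.

**First step: the Bregman distances decrease.** By (10) and $t_n\le\hat T_n$,
$$\Delta_n-\Delta_{n+1}\ge\theta(R_n-\delta)t_n .\tag{12}$$
Hence $x_n^*$ and $x_n$ are bounded in terms of $\|\bar x\|$ and $p$.

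**Second step: the residual controls the Bregman distance.** Let $\chi=\theta(\tau-1)/(\tau+1)$ and $\nu=\chi/(1+\chi)$. We show that every iterate, including a final one, satisfies
$$\Delta_n\le\Delta(A^*\mu)+\Delta_0^{1-\nu}\big(\|\mu\|(R_n+\delta)\big)^{\nu}\qquad(0\ne\mu\in\mathcal Y^*).\tag{13}$$
As in [4], we follow a preimage of $x_n^*$ in $\mathcal Y^*$, namely $\lambda_n=\sum_{k<n}t_ku_k$. Put
$$L_n=\|\mu\|+\sum_{k<n}t_k,\qquad e_n=\max\{0,\Delta_n-\Delta(A^*\mu)\}.$$
Convexity gives $\Delta_n-\Delta(A^*\mu)\le\langle\lambda_n-\mu,Ax_n-b\rangle$, so
$$e_n\le L_n(R_n+\delta).\tag{14}$$
For $k<n$ we have $R_k>\tau\delta$, and therefore $\theta(R_k-\delta)\ge\chi(R_k+\delta)\ge\chi e_k/L_k$. Using (12) and the inequality $1-\chi s\le(1+s)^{-\chi}$ for $s\ge0$, we get
$$e_{k+1}\le e_k(1+t_k/L_k)^{-\chi}=e_k(L_k/L_{k+1})^{\chi}.$$
Thus $e_n\le\Delta_0(\|\mu\|/L_n)^\chi$. Multiplying by the $\chi$-th power of (14) proves (13).

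**Third step: the search intervals of a stagnating run do not shrink.** Suppose that the run is infinite and that $\inf_nR_n>\delta$. By (12), $\sum_nt_n<\infty$. Hence $x_n^*\to\xi$ and $z_n\to z=b_\delta-Aj_q\xi$, with $R=\|z\|>\delta$.

For fixed $k$, the weight of $y_k$ in (9) is at most $C\gamma^{n-k}/(1+\gamma+\dots+\gamma^n)$. This tends to zero because $\gamma\le1$. Since $\langle y_k,z\rangle\to R$, it follows that $\langle u_n,z\rangle\to R$. Moreover $\ell_n\to\ell=\delta+\theta(R-\delta)<R$, so $s_n\to R-\ell>0$.

Since $j_q$ is continuous at $\xi$ and $\|d_n\|\le\|A\|$, there is $t^*>0$ such that
$$\|z_n(t)-z\|\le(R-\ell)/2\qquad\text{for }0\le t\le t^*\text{ and all large }n.$$
For large $n$ we then have $G_n'\ge\ell_n$ on $[0,t^*]$, so $\hat T_n\ge t^*$. By (11),
$$\sum_nt_n<\infty\qquad\text{and}\qquad\liminf_nT_n>0 .\tag{15}$$

**Fourth step: no run stagnates.** In the situation of the third step, (4) gives $y_n\to y(z)$ in norm. By (9), $d_n\to g=A^*y(z)$. We have $g\ne0$, because $\langle g,\bar x-j_q\xi\rangle\ge R-\delta>0$.

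By (5) and Lemma 2, there is $t\in(0,\liminf T_n)$ with $\|b_\delta-Aj_q(\xi+tg)\|<R$. For large $n$ the line search gives $R_{n+1}\le\|z_n(t)\|$. Passing to the limit yields $R<R$, a contradiction.

Now let $\delta=0$. By the fourth step, either some $R_n$ vanishes or $\inf_nR_n=0$. Then (13) and Lemma 1 give $\inf_n\Delta_n=0$. The sequence $(\Delta_n)$ is nonincreasing, so Lemma 1 completes the proof. ∎

**Remark 1** If $L^p$ is finite-dimensional, then $\|h(t)\|=O(E(t))$ for every $p$. Indeed, each component of $h(t)$ has the sign of the corresponding component of $g$. Theorem 1, and Theorem 2 below, then hold without restriction on $p$.

## 4 Regularization properties for noisy data

**Theorem 2** *Let $\mathcal X=L^p$, $\mathcal Y=L^r$, $0\le\gamma\le1$, $1<p\le\min\{4,2r\}$ and $\tau>1$. For $\delta>0$ and any admissible bounds, Algorithm 1 stops at a finite index $n(\delta)$. Moreover $\|x_{n(\delta)}-\bar x\|\to0$ as $\delta\to0$, uniformly over the data $\|b_\delta-b\|\le\delta$ and over all choices made in the algorithm.*

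*Proof* An infinite run would have $\inf R_n\ge\tau\delta>\delta$, which the fourth step above excludes. At the stopping index, (13) gives
$$\Delta_{n(\delta)}\le\inf_{\mu\ne0}\Big\{\Delta(A^*\mu)+\Delta_0^{1-\nu}\big((1+\tau)\delta\|\mu\|\big)^\nu\Big\}.$$
The right-hand side does not depend on the run. Lemma 1 shows that it tends to zero with $\delta$, and then gives the norm convergence. ∎

Inside the region of convergence, the argument can be made quantitative.

**Theorem 3** *Let $\mathcal X=L^p$, $\mathcal Y=L^r$, $0\le\gamma<1$ and $1<p<\min\{4,2r\}$. Suppose that (11) holds with a fixed $\varphi$ such that $\varphi(s)\ge cs^\kappa$ on $(0,1]$, for some $c,\kappa>0$. Then there is $\omega=\omega(p,r,\kappa)>0$ such that $R_n=O(n^{-1/\omega})$ for exact data, and $n(\delta)=O(\delta^{-\omega})$ for noisy data.*

*Proof* We show that, for small $\varepsilon>0$ with $\varepsilon\ge\tau\delta$, at most $\varepsilon^{-\omega}$ indices have $R_n>\varepsilon$. This suffices because $(R_n)$ is nonincreasing. All constants are independent of $n,\varepsilon,\delta$ and $b_\delta$, and all exponents depend only on $p,r,\kappa$.

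**First step: uniform descent.** Let $R_n>\varepsilon$, $\xi=x_n^*$ and $g=A^*y_n$. From $\langle g,\bar x-x_n\rangle\ge R_n-\delta$ we get $c\varepsilon\le\|g\|\le C$. We claim that there are exponents $a>\max\{1/\sigma,\kappa\}$ and $a'$ such that some $t\in(0,\varepsilon^a]$ satisfies
$$\|b_\delta-Aj_q(\xi+tg)\|\le R_n-\varepsilon^{a'}.\tag{16}$$
By (5), it is enough to have $\|h\|^m/E\le\varepsilon^m$, with $E$ bounded below by a power of $\varepsilon$.

Let $p>2$. Hölder's inequality gives $\|g\|^2\le CW(t)$ for $t\le1$. By (6) and (8),
$$c\varepsilon^2t\le E\le Ct^{q-1},\qquad\|h\|^p\le C\varepsilon^{-2}E^2 .$$
Hence $\|h\|^m/E\le C\varepsilon^{-2m/p}\,t^{(q-1)(2m/p-1)}$. Since $2m>p$, we can take $t=\varepsilon^a$ with $a$ large.

Let $p\le2$. By (7), $E\ge c\varepsilon^qt^{q-1}$. If $\sqrt w\le\varepsilon^{a(q-2)}$, take $t=\varepsilon^a$. Then $\|h\|^m/E\le C\varepsilon^{-q}t^{(q-1)(m-1)}$, which is small enough for large $a$. Otherwise $\|h\|^m/E\le C\varepsilon^{-2a(q-2)}t^{m-1}$ for $t\le1$, and we take $t=\varepsilon^{a_1}$ with $a_1\ge a$ large. This proves (16).

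**Second step: short steps are followed by progress.** Let $K=\lceil1/\varepsilon\rceil$, and let $B$ be a large exponent. Call an index $n\ge K$ with $R_n>\varepsilon$ *quiet* if $t_{n-K}+\dots+t_{n-1}\le\varepsilon^B$.

For quiet $n$ and $n-K\le k\le n$, we have $\|z_k-z_n\|\le C\varepsilon^{B\sigma}$. The indices $k<n-K$ have total weight at most $\gamma^K/(1-\gamma)$ in (9), because $R_kS_n\ge1$. Hence (4) gives
$$\|u_n-y_n\|\le C\varepsilon^{(B\sigma-1)(m-1)}.$$
For large $B$, it follows that $s_n\ge c\varepsilon$. Since $G_n'(t)\ge\ell_n+s_n-Ct^\sigma$ for $t\le1$, we get $\hat T_n\ge c\varepsilon^{1/\sigma}$, and so $T_n\ge\varepsilon^a$.

Replacing $g$ by $d_n$ in (16) changes the left-hand side by at most $C\|u_n-y_n\|^\sigma$. For large $B$ this is at most $\varepsilon^{a'}/2$. Thus $R_n-R_{n+1}\ge\varepsilon^{a'}/2$, and there are at most $C\varepsilon^{-a'}$ quiet indices.

**Third step: counting the other indices.** By (12), the steps taken while $R_k>\varepsilon$ sum to at most $C/\varepsilon$. Each of them occurs in at most $K$ of the sums defining quietness. So at most $K+CK\varepsilon^{-1-B}$ indices with $R_n>\varepsilon$ are not quiet. Any $\omega>\max\{a',B+2\}$ works. ∎

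## 5 Sharpness of the two conditions

**Theorem 4** *Let $\mathcal X=L^p$ and $\mathcal Y=L^r$ be infinite-dimensional, and fix $\gamma\ge0$, $\theta\in(0,1)$ and $\tau>1$. Suppose that $p>\min\{4,2r\}$ or that $\gamma>1$. Then there are an operator $A$ of rank at most three and $b\in\mathcal R(A)$ with the following property. For $b_\delta=b$ and $0\le\delta<1/(2\tau)$, Algorithm 1 with $T_0=\hat T_0$ satisfies $R_n\ge1/2$ for all $n$, whatever finite bounds $T_n\ge0$ are used for $n\ge1$.*

*Proof* Disjointly supported unit vectors span an isometric copy of $\ell^p$ in $L^p$. This copy is the range of a norm-one projection, and the duality maps respect it. The same holds in $L^r$, so it suffices to work in sequence spaces.

Put $\epsilon=(1-\theta)/4$. In both examples $R_0\ge1$, so $R_0-\ell_0\ge2\epsilon$. The first search path is a ray from the origin. Consequently:

(∗) *Every point $x$ of this ray with $\|Ax\|\le2\epsilon$ is reached by some $t\le\hat T_0$.*

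Indeed, up to that point $G_0'(t)\ge R_0-2\epsilon\ge\ell_0$.

**A) The case $p>2m$.** Here $q<2$ and $2/p<1/m$. Choose $a>(2-q)/q$ and $0<a_0<a$ with
$$a_0+(a+1)(q-1)\le1/m .$$
This is possible because $(a+1)(q-1)=2/p$ at $a=(2-q)/q$.

*Three sequences.* Define linearly independent $\xi,g,f\in\ell^q$ by
$$\xi_k=2^{-(a+1)k},\qquad g_k=2^{-ak},\qquad f_k=2^{-a_0k}\qquad(k\ge1),$$
$$\xi_0=1,\qquad g_0=-\sum_{k\ge1}g_k\xi_k^{q-1},\qquad f_0=-\sum_{k\ge1}f_k\xi_k^{q-1}.$$
With $\tilde x=j_q\xi$, we have $\langle g,\tilde x\rangle=\langle f,\tilde x\rangle=0$. Also $f_kg_k>0$ for all $k\geq0$.

Let $V=\operatorname{span}\{\xi,g\}$. For $t\ne0$, every term of the series
$$\langle f,j_q(s\xi+tg)\rangle=\langle f,j_q(s\xi+tg)-j_q(s\xi)\rangle$$
on the right has the sign of $t$. So, on $j_q(V)$, the functional $f$ vanishes only at multiples of $\tilde x$.

Let $0<|t|\le1$ and $x=j_q(\xi+tg)$. By (3),
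$$|\langle g,x\rangle|\le C|t|\sum_kg_k^2\xi_k^{q-2}\le C|t|,$$
where the series converges because $aq>2-q$. Next choose $k\ge1$ with $2^{-k}\le|t|\le2^{1-k}$. Then $\xi_k\le|t|g_k$. Keeping only the $k$-th term and using (3), we get
$$|\langle f,x\rangle|\ge cf_k(|t|g_k)^{q-1}\ge c|t|^{a_0+(a+1)(q-1)}\ge c|t|^{1/m}.$$
On the compact set $\{j_q(s\xi+g):|s|\le1\}$, the functional $f$ does not vanish. By homogeneity, these facts give
$$\|x\|^{m-1}|\langle g,x\rangle|\le C|\langle f,x\rangle|^m\qquad\text{for all }x\in j_q(V).\tag{17}$$

*The operator.* Take $\mathcal Y=\ell^r_3$. For $r\le2$, use the standard basis. For $r>2$, use the basis $2^{-1/r}(1,1,0)$, $2^{-1/r}(1,-1,0)$, $(0,0,1)$. In these coordinates,
$$\|v\|^r=N(v_1,v_2)^r+|v_3|^r,\qquad N(v_1,0)=|v_1|,\qquad N(v_1,v_2)^m\ge|v_1|^m+|v_2|^m,$$
and $N$ is even in $v_2$. For $r>2$, the inequality follows from $N^r=\frac12(|v_1+v_2|^r+|v_1-v_2|^r)$ and the power mean inequality.

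For $M>0$, define
$$b=(1,0,\epsilon),\qquad Ax=\Big(\langle g,x\rangle,\ M\langle f,x\rangle,\ \epsilon\frac{\langle\xi,x\rangle}{\|\xi\|^q}-\epsilon^{1-r}\langle g,x\rangle\Big).$$
The operator $A$ is onto, $A\tilde x=(0,0,\epsilon)$, and $b-A\tilde x=(1,0,0)$.

We claim that, for large $M$, $\tilde x$ is the only point of $j_q(V)$ with $\|b-Ax\|\le1$. Let $x$ be such a point, and let $A_0$ be the operator with $M=0$. Since $\|b-A_0x\|\le\|b-Ax\|\le1<\|b\|$, we have $\|x\|\ge(\|b\|-1)/\|A_0\|$. So (17) gives $|\langle g,x\rangle|\le C_1|\langle f,x\rangle|^m$, with $C_1$ independent of $M$. Therefore
$$1\ge|1-\langle g,x\rangle|^m+M^m|\langle f,x\rangle|^m\ge1+(M^m-mC_1)|\langle f,x\rangle|^m .$$
For $M^m>mC_1$ this forces $\langle f,x\rangle=0$, so $x=s\tilde x$. The residual is then $(1,0,\epsilon(1-s))$, which gives $s=1$ and proves the claim.

*The iteration.* The functional $y_0$ is a positive multiple of $(1,0,\epsilon^{r-1})$, so $d_0$ is a positive multiple of $\xi$. By (∗) and the claim, $x_1=\tilde x$. Then $y_1=(1,0,0)$ and $A^*y_1=g$. By induction, all later directions lie in $V$, and the claim forces all later iterates to equal $\tilde x$. Thus $R_n=1$ for all $n\ge1$.

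**B) The case $\gamma>1$.** Take $\mathcal X=\ell_2^p$, $\mathcal Y=\ell_2^r$, $A=\operatorname{diag}(1,\rho)$ and $b=(\epsilon,1)$, where $0<\rho\le\min\{1/4,\epsilon^{r-1}\}$. The convex cone $\mathcal K=\{v:0\le v_2\le v_1\}$ is invariant under $j_q$. It contains $d_0$, which is a positive multiple of $(\epsilon^{r-1},\rho)$.

By (∗), the first search includes the point of its ray with first coordinate $\epsilon$. That point has residual at most $1$. Hence $R_k\le1$ for $k\ge1$, while $R_0\le2$.

Suppose that $x_0^*,\dots,x_n^*\in\mathcal K$. For $1\le k\le n$, the bound $R_k\le1$ gives $x_{k,2}\le x_{k,1}\le2$. Therefore
$$R_k\ge z_{k,2}\ge1-2\rho\ge\tfrac12,\qquad|z_{k,1}|^r\le1-(1-2\rho)^r\le2r\rho .$$
The weight of $y_0$ in (9) is at least $\frac14(1-1/\gamma)$, and $y_{0,1}\ge(\epsilon/2)^{r-1}$. So
$$u_{n,1}\ge\tfrac14(1-1/\gamma)(\epsilon/2)^{r-1}-2^{r-1}(2r\rho)^{1-1/r}.$$
Fix $\rho$, independently of $n$, so small that the right-hand side is at least $\rho$. Since $0\le u_{n,2}\le1$, we get $d_n\in\mathcal K$, and hence $x_{n+1}^*\in\mathcal K$. By induction, $R_n\ge1/2$ for all $n$. ∎

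In case A, the point $x_1$ minimizes the residual over all of $j_q(V)$. Another formula for the momentum coefficient would therefore not help. Neither would minimizing the residual over the span of all previous gradients.

Theorems 1, 2 and 4 together give the characterization.

**Corollary 1** *Let $L^p$ and $L^r$ be infinite-dimensional, and fix $\gamma\ge0$, $\theta\in(0,1)$ and $\tau>1$. For Algorithm 1 with $T_n=\hat T_n$, the following are equivalent.*

1. *For every bounded $A:L^p\to L^r$ and every $b\in\mathcal R(A)$, every exact-data run reaches $\bar x$ or converges to it in norm.*
2. *For every such $A$ and $b$, the algorithm is a regularization method in the sense of Theorem 2.*
3. *$\gamma\le1$ and $p\le\min\{4,2r\}$.*

## 6 Computation of the step size

The bound $\hat T_n$ is a root of a scalar concave function whose evaluation needs no application of $A$. In $L^p$ there is also a closed form. Set $T_n=0$ if $s_n=0$. If $s_n>0$, then $d_n\ne0$, because $\langle d_n,\bar x-x_n\rangle\ge\langle u_n,z_n\rangle-\delta>0$. In that case set
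$$T_n=\begin{cases}\min\Big\{\dfrac1{\|d_n\|},\ \dfrac{s_n}{q(1+\|x_n^*\|)^{q-2}\|d_n\|^2}\Big\},&p<2,\\[3mm]\Big(\dfrac{s_n}{2\|d_n\|^q}\Big)^{p-1},&p\ge2.\end{cases}\tag{18}$$

To check admissibility, write $G_n(t)-\ell_nt=ts_n-D(x_n^*,td_n)$ for $s_n>0$, where
$$D(\xi,v)=\tfrac1q\|\xi+v\|^q-\tfrac1q\|\xi\|^q-\langle v,j_q\xi\rangle .$$
For $q>2$, Taylor's formula and Hölder's inequality give $D\le q(\|\xi\|+\|v\|)^{q-2}\|v\|^2$. For $q\le2$, the estimate $|\psi(a+v)-\psi(a)|\le2|v|^{q-1}$ gives $D\le2\|v\|^q$. Hence $T_n\le\hat T_n$. Since $\|d_n\|\le\|A\|$ and $x_n^*$ is bounded, (11) holds with $\varphi(s)=c\min\{1,s\}^{1/\sigma}$.

The obstruction in case A of Theorem 4 is caused by the insistence on decreasing the residual. It disappears once the step is kept above a fixed fraction of its bound.

**Algorithm 2** Fix $\eta\in(0,1]$. Run Algorithm 1 with item 3 replaced by an arbitrary choice of $t_n\in[\eta T_n,T_n]$.

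One may, for example, minimize the residual over this shorter interval, exactly or approximately. In $L^p$ one may also take $t_n=T_n$ from (18), which avoids any line search.

**Theorem 5** *Let $\mathcal X$ be reflexive and locally uniformly convex, let $\mathcal Y$ be any Banach space, and let $0\le\gamma\le1$ and $\tau>1$. For any admissible bounds and any choice of the norming functionals $y_n$, Algorithm 2 satisfies the conclusions of Theorems 1 and 2.*

*Proof* The first three steps of the proof of Theorem 1 apply unchanged. Since $t_n\ge\eta T_n$, the two statements in (15) contradict each other. This replaces the fourth step, and the remaining arguments use only (12), (13) and Lemma 1. ∎

**Remark 2** Let $T_n^\circ$ be the bound on $\alpha_n$ in Algorithm 1 of [2], and let $V_n,Q_n,d$ be the quantities defined there. Assume that $d$ is strictly below its largest permitted value. In our scaling, $T_n=R_n^rS_nT_n^\circ$, and
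$$R_n^{r-1}\le R_n^rS_n\le Q_nR_n^{r-1}.$$
Estimates (24) and (26) of [2] give $G_n(t)\ge d\|A\|R_nt$ on $[0,T_n]$ for $n\ge1$. Direct computation gives $G_0(t)\ge(1-\|d_0\|^q/\|A\|^q)R_0t$ on $[0,T_0]$. If $\|d_0\|=\|A\|$, the first step already solves (1). Otherwise $T_n\le\hat T_n$ for all $n$, once $\theta$ is small enough.

Next, $V_n-d\|A\|Q_n$ is bounded away from zero. So is $\|x_n^*\|$ for $n\ge1$, because $R_n\le R_1<R_0$. It follows that $T_n\ge c\min\{1,R_n\}\ge c\min\{1,s_n\}$. Theorems 1 and 3 therefore apply to the original exact-data algorithm. For the largest permitted $d$ one finds $V_n-d\|A\|Q_n=\gamma^{n+1}$, and we make no claim in that case.

## 7 Conclusions

On infinite-dimensional Lebesgue spaces, with the search interval $[0,\hat T_n]$, the residual-minimizing iteration (2) converges and regularizes for all solvable equations exactly when $\gamma\le1$ and $p\le\min\{4,2r\}$. Its iteration count is polynomial when both inequalities are strict. With a lower bound on the step, it converges and regularizes for $\gamma\le1$ in every reflexive, locally uniformly convex solution space, with an arbitrary Banach data space.

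We have not optimized the exponent in Theorem 3, and we do not prove acceleration over the Landweber method. We also leave open whether convergence persists in the above range when the line search has no upper bound at all.
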